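# Sample Complexity of Interval Reachability Analysis without Mixed Second Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulations are needed to over-approximate, within $\varepsilon$ of their interval hulls, the finite-time reachable set of a nonlinear system and the range of its first-order sensitivity matrix. If the system is known only through bounds on its first-order and second-order Jacobian matrices, these numbers are in general of order $\varepsilon^{-(n-1)/2}$ and $\varepsilon^{-n}$. We ask what changes when the bounds on the mixed second derivatives are zero. We consider time-varying systems of dimension $n\ge6$ with global bounds of this form, and exact simulations started in a neighborhood of the initial interval. We prove that the optimal exponents for randomized methods are exactly $(n+1)/4$ and $(n+2)/2$. Guaranteed over-approximations are obtained from a fixed set of samples, with exponents at most $(n+3)/4$ and $(n+4)/2$. These results count simulations, not the computations needed to process them.

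## 1. Introduction

The purpose of reachability analysis is to enclose all the states that a system can attain from an uncertain initial condition. One family of methods propagates sets through the equations of the system (Althoff et al., 2021). Another simulates finitely many trajectories and bounds what can happen between them, often through the sensitivity matrix (Donzé and Maler, 2007; Meyer et al., 2018).

In the second family, Meyer and Arcak (2019) use interval bounds on the first two Jacobian matrices to bound the second-order sensitivity. They then dilate the hull of finitely many sampled first-order sensitivities. The result is guaranteed, and has precision $\varepsilon$ with a grid of $O(\varepsilon^{-n})$ samples. For the convex hull of the image of a set with smooth boundary, the quadratic error bound of Lew et al. (2023) leads to $O(\varepsilon^{-(n-1)/2})$ samples. For Hausdorff approximation of the reachable set from independent endpoints, under a one-sided Lipschitz condition, Liu et al. (2026) show that the exponent $n$ is optimal.

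None of these exponents depends on which entries of the Jacobian bounds are zero. Yet in the unicycle example of Meyer and Arcak (2019), all mixed second derivatives vanish, as they do in any network whose nonlinearities each depend on one state. We ask: *how many simulations does this information save?* The answer is not visible in the flow, which can still depend nonlinearly on all $n$ initial states jointly.

We show that it halves both exponents, up to an additive constant. The proof has three parts:

- we show that on a cube of radius $r$, the flow is determined with precision almost $r^4$ by a set of frequencies whose rescaled volume is about $r^{-2}$, whatever the dimension;
- we deduce that each cube needs about $r^{-4}$ fixed samples or, on average, $r^{-2}$ random samples;
- we construct systems that show the second number to be optimal.

Theorem 3 gives the resulting exponents. It assumes $n\ge6$, global Jacobian bounds, and exact simulations that may start slightly outside the initial interval. Its lower bounds are worst-case bounds over time-varying systems.

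The closest results outside reachability concern composite functions. Juditsky et al. (2009) estimate a composition of two smooth functions in white noise. They observe that composition creates a local ridge structure, and that uniform errors can decay much more slowly than mean-square errors. We use the same local viewpoint, but a flow produces a continuum of interacting ridge directions at each point instead of one. Berner et al. (2023) prove that uniform recovery of ReLU networks takes order $\varepsilon^{-n}$ samples, so scalar nonlinearities without second-order bounds need not give any gain.

Section 2 collects notations and Fourier estimates. Section 3 states the problem and the main theorem. Section 4 analyzes the flow on a small cube, and Section 5 derives the algorithm. Section 6 proves the lower bounds and compares the results with grid sampling.

## 2. Preliminaries

### 2.1 Notations

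Let $|\cdot|$ be the Euclidean norm, $B(\rho)$ the centered ball of radius $\rho$, and $e_1,\dots,e_n$ the canonical basis. Set $Z=[-1,1]^n$ and $Q(x,r)=x+rZ$. We write $\|\cdot\|_{q,Q}$ for the $L^q$ norm with respect to the uniform probability measure on $Q$. A $\nu$-net of a class of functions is a subset that contains a point within uniform distance $\nu$ of every member.

The parameter $\tau\in(0,1)$ is fixed and arbitrarily small. The positive constants $c,C$ may change from line to line. They depend only on $\tau$ and on the data $n,L_1,L_2,T,X_0,X$ of Section 3, as does the meaning of "small".

### 2.2 Fourier estimates

For functions of one variable we write $g(y)=\int\hat g(s)e^{isy}ds$. We use four classical facts; see Katznelson (2004) for background.

**(F1)** If $g$ is supported in a fixed interval and $\|g\|_{C^2}\le C$, the Plancherel and Cauchy–Schwarz inequalities give, for $K\ge2$,
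$$\int|\hat g(s)|(1+|s|)\,ds\le C,\qquad \int_{-K}^K|\hat g(s)|(1+|s|)^{3/2}ds\le C\sqrt{\log K}.$$

**(F2)** Let $P_a$ multiply $\hat g(s)$ by $\vartheta(s/a)$, where $\vartheta$ is smooth and even, has values in $[0,1]$, equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. Then $\|P_ag\|_\infty\le C\|g\|_\infty$ and $\|g-P_ag\|_\infty\le Ca^{-k}\|g^{(k)}\|_\infty$ for $k=1,2$. If $\hat g$ is supported in $[-a,a]$, then $\|g'\|_\infty\le a\|g\|_\infty$ (Bernstein).

**(F3)** We have $\|\hat g\|_{L^1}^2\le C\|g\|_{L^2}\|g'\|_{L^2}$ (Carlson–Beurling).

**(F4)** For $k\in\{0,1\}$, the functions $u(z)=\int e^{i\eta z}d\mu(\eta)$ on $\mathbb R^n$ form a Banach algebra $\mathcal B_k$ under the norm $\int(1+|\eta|)^kd|\mu|$. By tightness, closed balls of $\mathcal B_1$ are closed under pointwise limits. For vectors we take the largest norm of a component.

## 3. Problem formulation

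Consider the system $\dot x=f(t,x)$, with $x\in\mathbb R^n$ and $t\in[0,T]$. The vector field is measurable in $t$ and $C^2$ in $x$, and $f(\cdot,0)$ is bounded. Its Jacobian matrices are $J^x=Df$ and $J^{xx}=DJ^x$. Fix any $L_1,L_2,T>0$.

**Assumption 1.** For all $t\in[0,T]$ and $x\in\mathbb R^n$, the entries of $J^x$ lie in $[-L_1,L_1]$, the entries $\partial^2f_i/\partial x_j^2$ of $J^{xx}$ lie in $[-L_2,L_2]$, and all other entries of $J^{xx}$ are zero.

Let $\mathcal F$ be the class of these vector fields. Each can be written as $f(t,x)=\sum_jf^j(t,x_j)$. We denote the trajectories by $\Phi(t;x_0)$, and set
$$\Phi_f=\Phi(T;\cdot),\qquad S^x_f=D\Phi_f,\qquad S^{xx}_f=DS^x_f.$$
The equations $\dot S^x=J^xS^x$ and $\dot S^{xx}=J^xS^{xx}+J^{xx}(S^x\otimes S^x)$ from Meyer and Arcak (2019) show that both sensitivities are bounded uniformly over $\mathcal F$.

Let $X_0$ be an interval with nonempty interior, contained in the interior of a compact interval $X\subset\mathbb R^n$. A *simulation* picks $y\in X$ and returns $\Phi_f(y)$ and $S^x_f(y)$ exactly. An *$\varepsilon$-enclosure* of a set is an interval that contains it and whose endpoints are within $\varepsilon$ of those of its interval hull.

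**Problem 2.** Knowing only that $f\in\mathcal F$, find an $\varepsilon$-enclosure of $S^x_f(X_0)$, or of the reachable set $\Phi_f(X_0)$, with as few simulations as possible.

Let $N_S(\varepsilon)$ and $N_R(\varepsilon)$ be the smallest worst-case numbers of simulations for these two tasks, over deterministic methods that succeed for every $f\in\mathcal F$. Define $N^*_S\le N_S$ and $N^*_R\le N_R$ in the same way for randomized methods that succeed with probability at least $3/4$ for every $f$. All methods may be adaptive.

**Theorem 3.** *Let $n\ge6$. For the class $\mathcal F$ of Assumption 1, as $\varepsilon\to0$,*
$$N_S^*(\varepsilon)=\varepsilon^{-\frac{n+2}2+o(1)},\qquad N_R^*(\varepsilon)=\varepsilon^{-\frac{n+1}4+o(1)},$$
$$N_S(\varepsilon)\le\varepsilon^{-\frac{n+4}2+o(1)},\qquad N_R(\varepsilon)\le\varepsilon^{-\frac{n+3}4+o(1)}.$$
*All upper bounds use only the values $\Phi_f(y)$. The deterministic ones use a sampling set chosen in advance.*

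The upper bounds are proved in Section 5 and the lower bounds in Section 6.

For the upper bounds, choose coordinates with $0\in X_0$. The field $f(t,\Phi(t;0)+x)-f(t,\Phi(t;0))$ belongs to $\mathcal F$ and has the flow $\Phi_f-\Phi_f(0)$. At the cost of one simulation, we may therefore work in
$$\mathcal F_0=\{f\in\mathcal F\mid f(\cdot,0)=0\}.$$

## 4. Local analysis of the flow

### 4.1 Local equations

Fix $f\in\mathcal F_0$, $x_0\in X$ and $0<r\le C$. Let $\xi(t)=\Phi(t;x_0)$ and $A(t)=J^x(t,\xi(t))$. Let $S(t)$ be the sensitivity along this trajectory. Its rows $\ell_j(t)$ are uniformly Lipschitz in $t$ and satisfy $c\le|\ell_j|\le C$.

Define $v$ and $\gamma_j$ by
$$\Phi(t;x_0+rz)=\xi(t)+rS(t)z+r^2v(t,z),$$
$$\gamma_j(t,y)=r^{-2}\big[f^j(t,\xi_j+ry)-f^j(t,\xi_j)-ry\,(f^j)'(t,\xi_j)\big],$$
where primes refer to the scalar state variable. Then $\gamma_j(t,0)=\gamma_j'(t,0)=0$, $|\gamma_j''|\le C$, and
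$$\dot S=AS,\qquad \dot v=Av+\sum_j\gamma_j(t,\ell_jz+rv_j),\qquad v(0,z)=0.\tag{1}$$

For $f,\tilde f\in\mathcal F_0$, we always write $H=\Phi_f-\Phi_{\tilde f}$. Its rescaling satisfies
$$h(z):=r^{-2}H(x_0+rz)=h_{\rm aff}(z)+v(T,z)-\tilde v(T,z),\tag{2}$$
where $h_{\rm aff}$ is affine with coefficients $O(r^{-2})$.

### 4.2 Finite nets of flows

The next proof uses the standard hyperbolic cross truncation (Dũng et al., 2018).

**Lemma 4.** *For fixed $r\le C$ and $0<\nu\le1$, the pairs $(S(T),v(T,\cdot)|_Z)$ admit a $\nu$-net with at most $\exp(C\nu^{-1}\log^3(2/\nu))$ elements. The same holds for the maps $\Phi_f|_X$ with $f\in\mathcal F_0$.*

*Proof.* For $z\in Z$, write (1) as $\dot p=g(t,p)$ with $p=(S,v)$. All solutions stay in a fixed ball, on which $g$ and $Dg$ are bounded. For two systems, let $G(t,p)=\int_0^t(g-\tilde g)(t',p)dt'$. Integration by parts gives
$$\int_0^t(g-\tilde g)(t',p(t'))dt'=G(t,p(t))-\int_0^tDG(t',p(t'))\dot p(t')dt'.$$
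By Grönwall's inequality, $|p-\tilde p|\le C\sup(|G|+|DG|)$. It thus suffices to approximate uniformly the entries of $\int_0^tA$ and of
$$U_j(t,y)=\int_0^t\!\!\int_0^y\gamma_j'',\qquad |y|\le C.$$

The former are Lipschitz functions of one variable, and have nets of size $e^{C/\nu}$. For the latter, treat each sign of $y$ separately and expand $\gamma_j''$ in tensor Haar functions of height one. The coefficients are bounded. Level $(a,b)$ has $O(2^{a+b})$ terms, whose double primitives have non-overlapping supports and height $O(2^{-a-b})$.

Keep the $O(J2^J)$ terms with $a+b\le J$, and round each coefficient to $O(J)$ bits. This gives error $O(J2^{-J})$ with $O(J^22^J)$ bits. Picking one system for each code that occurs proves the first claim. The second follows by taking $x_0=0$ and a fixed $r$ with $X\subseteq Q(0,r)$. ∎

### 4.3 From average errors to pointwise errors

A bound on $S^{xx}$ alone allows $H$ to be a bump of height $r^4$ and radius $r^2$. The following inequality shows that, under Assumption 1, an error slightly higher than this cannot be so concentrated in high dimension.

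**Theorem 5.** *For small $r$, all $f,\tilde f\in\mathcal F_0$, $x_0\in X$ and $q\in\{1,2\}$,*
$$|H(x_0)|\le Cr^{-\tau}\left(r^{-2/q}\|H\|_{q,Q(x_0,r)}+r^4\right).$$

*Proof.* Put $K=1/r$. For $z\in Z$, the arguments of $\gamma_j$ in (1) lie in a fixed interval. Multiply each $\gamma_j$ by a fixed smooth cutoff equal to $1$ on that interval. This leaves $v$ unchanged on $Z$, makes (F1) applicable, and makes $v,Dv,D^2v$ uniformly bounded on $\mathbb R^n$. Do the same for $\tilde f$, and extend $h|_Z$ to $\mathbb R^n$ by the right side of (2). We will construct a kernel $w$ such that $\int wh$ nearly equals $h(0)$.

*Step 1: low frequencies.* Let $\gamma_j^\flat=P_{c_1K}\gamma_j$ and $\gamma_j^\sharp=\gamma_j-\gamma_j^\flat$, with $c_1\le1$ chosen below. Let $u$ solve (1) with $\gamma_j^\flat$ in place of $\gamma_j$:
$$u(t,z)=\int_0^tS(t)S(t')^{-1}\sum_j\gamma_j^\flat\big(t',\ell_j(t')z+ru_j(t',z)\big)dt'.\tag{3}$$
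If $\|u_j\|_{\mathcal B_1}\le b$ and $|s|\le c_1K$, then
$$\|e^{is(\ell_jz+ru_j)}\|_{\mathcal B_1}\le C(1+|s|)e^{c_1b}.$$
By (F1), the right side of (3) then has norm at most $C_0e^{c_1b}$, with $C_0$ independent of $c_1$ and $b$. Choose $b=3C_0$ and $c_1=\min(1,1/b)$. The Picard iterates stay in the ball of radius $b$ and converge pointwise to $u$.

Let $u^0$ be the right side of (3) with the term $ru_j$ deleted. Since $\|e^{isru_j}-1\|_{\mathcal B_0}\le Cr|s|$ for $|s|\le c_1K$, we obtain from (F4) and (F1)
$$\|u(t)\|_{\mathcal B_1}\le b,\qquad\|u(t)-u^0(t)\|_{\mathcal B_0}\le Cr.\tag{4}$$

*Step 2: high frequencies.* Put $d=v-u$ and $y_j=\ell_jz+rv_j$. By (F2), $|\gamma_j^\sharp|\le Cr^2$ and $|(\gamma_j^\sharp)'|\le Cr$. Grönwall's inequality gives $|d|\le Cr^2$. Expanding $\gamma_j^\flat(y_j-rd_j)$ to first order then yields
$$d(T,z)=\int_0^T\Psi(t,z)\sum_j\gamma_j^\sharp(t,y_j(t,z))dt+O(r^6).$$
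Here $\Psi(t,z)$ is the transition matrix from $t$ to $T$ of $A+r\sum_j(\gamma_j^\flat)'(y_j)e_j^\top$. It is bounded and $Cr$-Lipschitz in $z$.

For small $r$ we have $|Dy_j|\ge c_2>0$ and $|D^2y_j|\le Cr$. Omitting $t$, it follows that
$$\Psi(z+z')\gamma_j^\sharp(y_j(z+z'))=\Psi(z)\gamma_j^\sharp\big(y_j(z)+Dy_j(z)z'\big)+O(r^3|z'|+r^2|z'|^2).$$
As a function of $z'$, the first term on the right has no frequency of modulus below $c_1c_2K/2$.

Let $\phi(z')=K^n\phi_0(Kz')$, where $\phi_0$ is a fixed even Schwartz function whose Fourier multiplier equals $1$ on $B(c_1c_2/4)$ and vanishes outside $B(c_1c_2/3)$. Integration against $\phi$ annihilates that first term. Since $\int|\phi||z'|^k=O(r^k)$,
$$\|d(T)\|_\infty\le Cr^2,\qquad\|\phi*d(T)\|_\infty\le Cr^4.\tag{5}$$

*Step 3: the kernel.* Let $\Gamma$ be the set of all rows $\ell_j(t)$ and $\tilde\ell_j(t)$ of both systems. For a small constant $c_3\le1$, define
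$$\Omega=\{\alpha\ell+\beta\ell'\mid\ell,\ell'\in\Gamma,\ (1+|\alpha|)(1+|\beta|)\le c_3K\}.$$
This set is star-shaped about the origin. Since $\Gamma$ consists of $2n$ Lipschitz curves, the set $\{\alpha\ell\mid|\alpha|\le a,\ \ell\in\Gamma\}$ is covered by $Ca^2$ unit balls for $a\ge1$. Summing over dyadic ranges of $\alpha$ and $\beta$, we cover $\Omega$ by $CK^2\log^2K$ unit balls. With $\rho=K^{\tau/(2n)}$, the volume of $\Omega+B(3\rho)$ is therefore at most $CK^{2+\tau}$.

Fix nonnegative smooth functions $\psi$ and $\kappa$ of integral one, supported in $B(1)$ and $(1,2)$. Set
$$m_0=\mathbf 1_{\Omega+B(2\rho)}*\rho^{-n}\psi(\cdot/\rho),\qquad m(\omega)=\int\kappa(\lambda)m_0(\omega/\lambda)d\lambda.$$
Then $0\le m\le1$, and $m=1$ on $\Omega+B(\rho)$. Integration by parts gives $\omega\cdot\nabla m=\int(\lambda\kappa)'m_0(\omega/\lambda)d\lambda$, so
$$|\nabla m|\le C,\qquad|\omega\cdot\nabla m(\omega)|\le C.\tag{6}$$

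Define $w$ by $\int w(z)e^{i\omega z}dz=m(\omega)$. The volume bound, the convolution with $\psi$ and Plancherel's identity give, for every $p$,
$$|w(z)|\le C_pK^{2+\tau}(1+\rho|z|)^{-p},\qquad\|w\|_{L^2}\le CK^{1+\tau}.\tag{7}$$
The support of $m$ lies in $B(Cc_3K+6\rho)$. We choose $c_3$ so that it lies in $B(c_1c_2K/4)$ for small $r$. Then $w*\phi=w$.

Let $E(g)=g(0)-\int wg$. This functional vanishes on affine functions and satisfies $E(e^{i\omega z})=1-m(\omega)$. In particular, $|E(g)|\le\|g\|_{\mathcal B_0}$. By (5) and (7),
$$|E(d(T))|\le Cr^2+CK^{2+\tau}r^4\le Cr^{2-\tau}.\tag{8}$$

*Step 4: an estimate along lines.* Let $\ell\in\Gamma$ and $\eta\in\mathbb R^n$, and let $\hat g$ be integrable and supported in $[-K,K]$. We claim that
$$|E(g(\ell z)e^{i\eta z})|\le C(1+|\eta|)^{1/2}\|g\|_\infty\log K.\tag{9}$$
The left side is $|\int\hat g\mu|$ with $\mu(s)=1-m(s\ell+\eta)$. By (6), we have $|\mu|\le1$, $|\mu'|\le C$ and $|s\mu'(s)|\le C(1+|\eta|)$.

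A smooth dyadic partition splits $\mu$ on $[-K,K]$ into $O(\log K)$ pieces $\mu_a$, supported where $|s|$ is comparable to $a$, or in $[-2,2]$ for $a=1$. They satisfy
$$\|\mu_a\|_{L^2}^2\le Ca,\qquad\|\mu_a'\|_{L^2}^2\le C(1+|\eta|)^2/a.$$
By (F3), $\|\hat\mu_a\|_{L^1}\le C(1+|\eta|)^{1/2}$. Summing over $a$ proves (9).

*Step 5: applying the kernel to $u$.* Fix $t$ and $j$. Write $\ell=\ell_j(t)$, and let $g$ be a component of $\gamma_j^\flat(t,\cdot)$. By (F2), the series
$$g(\ell z+ru_j)=\sum_{k\ge0}\frac{r^k}{k!}g^{(k)}(\ell z)u_j^k$$
converges uniformly. We bound $E$ on each term.

For $k=0$, take $a=c_3K/2$. The frequencies of $(P_ag)(\ell z)$ lie in $\Omega$, so $E$ vanishes on it. Since $\|g-P_ag\|_\infty\le Cr^2$, (9) bounds the term by $Cr^2\log K$.

For $k\ge2$, (F2) gives $\|g^{(k)}\|_\infty\le CK^{k-2}$. Integrate (9) against the measure representing $u_j^k$, and use (4). These terms contribute at most $Cr^2\log K\sum_kb^k/k!$.

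For $k=1$, we may replace $u_j$ by $u_j^0$ at the cost of $Cr^2$, by (4) and because $\|g'(\ell z)\|_{\mathcal B_0}\le C$. The function $u_j^0$ is a finite sum of time integrals, with bounded coefficients, of functions
$$\int_{-K}^K\hat g_1(\beta)e^{i\beta\ell'z}d\beta,$$
where $\ell'\in\Gamma$ and $\hat g_1$ obeys the bounds (F1).

For each $\beta$, put $a=c_3K/(2+2|\beta|)$. If $a\ge1$, the frequencies of $(P_ag')(\ell z)e^{i\beta\ell'z}$ lie in $\Omega$, and $\|g'-P_ag'\|_\infty\le C/a$. If $a<1$, then $\|g'\|_\infty\le C/a$. In both cases, (9) gives
$$|E(g'(\ell z)e^{i\beta\ell'z})|\le Cr(1+|\beta|)^{3/2}\log K.$$
By the second bound in (F1), the term $k=1$ contributes at most $Cr^2\log^{3/2}K$.

*Step 6: conclusion.* Inserting these estimates in (3) and adding (8) gives $|E(v(T))|\le Cr^{2-\tau}$. The same holds for $\tilde v$, and hence for $h$ by (2). Since $|h(z)|\le CK^2(1+|z|)$, taking $p$ large in (7) shows that the integral of $wh$ outside $Z$ is $O(r^2)$. Hölder's inequality and (7) now yield
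$$|h(0)|\le CK^{2/q+\tau}\|h\|_{q,Z}+Cr^{2-\tau}.$$
Multiplying by $r^2$ proves the theorem. ∎

**Corollary 6.** *Let $r$ be small and $Q(x_0,r)\subseteq X$. If $|H|>r^5$ on at most a fraction $r^{2+4\tau}$ of this cube, then $|H|\le C_*r^{4-\tau}$ on $Q(x_0,r/2)$, for a constant $C_*$.*

*Proof.* Let $J=\lceil4/\tau\rceil$ and $r'=r/(2J)$. Let $b_i$ be the maximum of $|H|$ on $Q(x_0,r-ir')$, so that $b_0\le C$. Theorem 5 with radius $r'$ and $q=2$ gives
$$b_{i+1}\le Cr^{-\tau}\big(r^{-1}(r^5+r^{1+2\tau}b_i)+r^4\big)\le C(r^{4-\tau}+r^\tau b_i).$$
After $J$ iterations, $b_J\le Cr^{4-\tau}$. ∎

## 5. Reachability algorithm

Since $S_f^x$ is invertible, the components of $\Phi_f$ attain their extrema over $X_0$ on its boundary. We therefore set $(X_*,k)=(\partial X_0,n-1)$ for the reachable set, and $(X_*,k)=(X_0,n)$ for the sensitivity. Algorithm 1 fits a model on each small cube and takes the hull of the values of these models.

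> **Algorithm 1.** Interval over-approximation under Assumption 1.
>
> **Input:** $T$, $X_0$, a small radius $r$. **Data:** $L_1,L_2$.
>
> **Step 1:** Cover $X_*$ by $O(r^{-k})$ cubes $Q(x_0,r/4)$ with $x_0\in X_*$.
>
> **Step 2:** For each center $x_0$, simulate from samples in $Q(x_0,r)$ and select a model $g\in\mathcal F_0$ such that
> $$|\Phi_g-\Phi_f|\le Cr^{4-\tau}\quad\text{on }Q(x_0,r/2).\tag{10}$$
>
> **Step 3:** Take the interval hull, over all centers, of the values of $\Phi_g$ (respectively $S_g^x$) on $X_*\cap Q(x_0,r/4)$.
>
> **Output:** This hull dilated by $Cr^{4-\tau}$ (respectively $Cr^{2-\tau/2}$).

The next two subsections give two ways to carry out step 2.

### 5.1 Guaranteed bounds from fixed samples

The sampling set is obtained by the usual random hitting-set argument (Haussler and Welzl, 1987).

**Proposition 7.** *There is a set of $O(r^{-4})$ samples in $Q(x_0,r)$ such that any $f,g\in\mathcal F_0$ whose flows agree on it satisfy (10).*

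*Proof.* We use the coordinates (2), with $\tilde f=g$. First include the samples $z=0,e_1,\dots,e_n$. If $h$ vanishes there, the coefficients of $h_{\rm aff}$ are bounded. By Lemma 4, these functions $h$ form a uniformly bounded class with $\nu$-nets of size $\exp(C\nu^{-1}\log^3(2/\nu))$.

Add $M=\lceil r^{-4}\rceil$ independent uniform points of $Z$. For each dyadic $\nu\in[1/M,1]$, consider the sets $\{|h_0|>\nu\}$, with $h_0$ in the $\nu$-net, whose relative measure is at least
$$\mu_\nu=\frac{C'\log^3M}{\nu M}.$$
Each is missed with probability at most $e^{-M\mu_\nu}$. For large $C'$, a union bound gives a choice of points that meets all these sets. Fix such a choice.

Suppose that $h$ vanishes on the samples. Its nearest net element satisfies $|h_0|\le\nu$ on them, so $\{|h|>2\nu\}$ has relative measure at most $\mu_\nu$. Summing over the dyadic levels gives $\|h\|_{1,Z}\le C\log^4M/M$, that is,
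$$\|H\|_{1,Q(x_0,r)}\le Cr^6\log^4(1/r).$$
Now apply Theorem 5 at each point of $Q(x_0,r/2)$, with $q=1$, radius $r/2$ and parameter $\tau/2$. ∎

Step 2 can thus select any model consistent with the data.

### 5.2 Random samples

Fewer samples suffice if a small probability of failure is allowed. We combine the halving method (Littlestone, 1988) with random tests of hypotheses (Angluin, 1988). The point is to share one list of candidates among all the cubes.

**Proposition 8.** *If $k\ge5$, step 2 can be performed for all centers with at most $Cr^{-k-2-6\tau}$ simulations in total, and with a probability of failure that tends to zero with $r$, uniformly in $f$.*

*Proof.* By Lemma 4, there is a list $\mathcal N\subset\mathcal F_0$ whose flows form an $r^5$-net on $X$, with $\log|\mathcal N|\le Cr^{-5}\log^3(1/r)$.

Visit the cubes $Q(x_0,r)$ in turn. In the current cube, draw a batch of $\lceil r^{-2-5\tau}\rceil$ independent uniform samples. Permanently delete every candidate whose error exceeds $r^5$ at one of them. Repeat until a batch leaves more than half of the candidates present before it, and then move to the next cube.

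At least one candidate is never deleted. The number of batches is therefore at most $Cr^{-k}+\log_2|\mathcal N|$, which gives the stated count since $k\ge5$.

Call a candidate *good* for the current cube if its error is at most $C_*r^{4-\tau}$ on $Q(x_0,r/2)$. By Corollary 6, any other candidate survives a batch with probability at most $\exp(-r^{-\tau})$. By Markov's inequality, conditionally on the past, such survivors make up at most a quarter of the previous list, except with probability $4\exp(-r^{-\tau})$. The number of batches is polynomial in $1/r$, so this holds for all batches with probability tending to one.

In that event, more than half of the survivors are good whenever we leave a cube. At that moment, select a survivor whose flow is within $2C_*r^{4-\tau}$, on $Q(x_0,r/2)$, of the flows of more than half of the survivors. Every good survivor qualifies. Every survivor that qualifies is that close to a good one, and hence satisfies (10). ∎

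### 5.3 Interval over-approximations

*Proof of the upper bounds in Theorem 3.* The second derivatives of $H=\Phi_f-\Phi_g$ are uniformly bounded. A finite difference with step $s=r^{2-\tau/2}$ turns (10) into
$$|S_f^x-S_g^x|\le C(r^{4-\tau}/s+s)\le Cr^{2-\tau/2}\quad\text{on }Q(x_0,r/4).$$
Algorithm 1 therefore returns an $\varepsilon$-enclosure with $\varepsilon=Cr^{4-\tau}$ for the reachable set, and with $\varepsilon=Cr^{2-\tau/2}$ for the sensitivity. It uses $O(r^{-k-4})$ simulations with Proposition 7 and $O(r^{-k-2-6\tau})$ with Proposition 8. Since $\tau$ is arbitrary, the four upper bounds follow. ∎

## 6. Lower bounds and comparison

### 6.1 Systems that are hard to detect

We construct flows that differ from the identity only on a small box. Sweeping a direction over time makes this box thin in two coordinates, and commutators localize it in the others. Products are formed by modifying and then restoring an auxiliary state, as in the register computations of Ben-Or and Cleve (1992).

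**Lemma 9.** *Let $\delta$ be small, $\sigma=\delta^{1-\tau}$ and $a\in X_0$. For $j\in\{n-1,n\}$, define*
$$V_j=a+\{x\mid |x_1|,|x_2|\le C\sigma,\ |x_3|,\dots,|x_j|\le C\sqrt\sigma\}.$$
*There are flows $G_{n-1},G_n$ of systems in $\mathcal F$ such that, on a neighborhood of $X$:*

1. *$G_j$ is the identity outside $V_j$;*
2. *$G_{n-1}(x)=x+p(x_1,\dots,x_{n-1})e_n$, for a function $p$.*

*If $V_n\subseteq X_0$, then $p\ge c\delta^2$ somewhere in $V_n$, and $|(DG_n)_{n1}|\ge c\delta$ somewhere in $V_n$.*

*Proof.* Translate $a$ to the origin and put $\theta=4^{-n}T$. All identities are required on a fixed large interval containing a neighborhood of every translate $X-a$. We concatenate vector fields in time and obtain inverse flows by time reversal. For $i\ne j$, the shear $x\mapsto x+\varphi(x_j)e_i$ can be realized under Assumption 1 in time $C\|\varphi\|_{C^2}$.

*Step 1: a peak in two coordinates.* Take a real function $g$ with $g(0)>0$ and $\hat g\in C_c^\infty(\mathbb R\setminus\{0\})$. Take a smooth $\kappa$ of integral one, supported in $(0,L_1\theta/4)$. Set
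$$W(s_1,s_2)=\int\kappa(\lambda)g(s_1+\lambda s_2)d\lambda.$$
Its Fourier transform $\hat g(\omega_1)\kappa(\omega_2/\omega_1)/|\omega_1|$ is smooth and compactly supported, so $W$ is a Schwartz function. Run the system
$$\dot x_1=L_1x_2,\qquad\dot x_n=c\delta^2L_1\kappa(L_1t)g(x_1/\delta)$$
for time $\theta/4$, with the other states constant. Then undo the linear shear in time $\theta/4$. For a small constant $c$, this respects Assumption 1 and adds $c\delta^2W(x_1/\delta,x_2/\delta)$ to $x_n$.

*Step 2: removing the tails.* Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Define
$$p_2=c\delta^2W(x_1/\delta,x_2/\delta)\chi(x_1/\sigma)\chi(x_2/\sigma).$$
Since $W$ is Schwartz and $\sigma/\delta=\delta^{-\tau}$, every derivative of $p_2-c\delta^2W(\cdot/\delta)$ tends uniformly to zero with $\delta$. After a fixed cutoff and periodization, this difference has a Fourier series
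$$\sum_{k\in\mathbb Z^2}2\mu_k^3\alpha_k(x_1)\beta_k(x_2),\qquad\text{with }\sum_k|\mu_k|(1+|k|)^2\to0,$$
where $\mu_k$ is real and $\alpha_k,\beta_k$ are sines or cosines of frequency $O(|k|)$. Now use the identity
$$2\mu^3\alpha\beta=\mu\big[(x_3+\mu\alpha+\mu\beta)^2-(x_3+\mu\alpha)^2-(x_3+\mu\beta)^2+x_3^2\big].$$
Each term on the right is added to $x_n$ by shifting $x_3$, adding $\pm\mu x_3^2$ to $x_n$, and restoring $x_3$. The square is cut off outside a sufficiently large interval. Mode $k$ takes time $C|\mu_k|(1+|k|)^2$, so all modes fit in time $\theta/2$ for small $\delta$. We obtain the flow $G_2(x)=x+p_2e_n$ in time $\theta$.

*Step 3: localizing the other coordinates.* Let
$$\varphi(s)=3\sigma\chi\big(s/(C_1\sqrt\sigma)\big),\qquad F_j(x)=x+\varphi(x_j)e_1.$$
For a large constant $C_1$, each $F_j$ takes time at most $\theta$. For $j=3,\dots,n$, define
$$G_j=G_{j-1}^{-1}\circ F_j^{-1}\circ G_{j-1}\circ F_j.$$
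The time needed is at most $4^{j-2}\theta\le T$, and we use the zero field for the remaining time.

For $j<n$ we have $G_j(x)=x+p_j(x)e_n$, where
$$p_j(x)=p_{j-1}(x+\varphi(x_j)e_1)-p_{j-1}(x).$$
This vanishes whenever $\varphi(x_j)=0$, which proves the support claim for $G_{n-1}$ by induction.

The map $G_n$ is the identity outside $V_{n-1}$, once that set is widened by $3\sigma$ in $x_1$. It is also the identity if $|x_n|>2C_1\sqrt\sigma$. Indeed, $G_{n-1}$ moves $x_n$ by only $O(\delta^2)$, so neither $F_n$ nor $F_n^{-1}$ acts.

Finally, on the plane $x_3=\dots=x_n=0$, all the shifts equal $3\sigma$. For $j\in\{n-1,n\}$, the last component of $G_j$ on that plane is
$$\sum_{i=0}^{j-2}(-1)^{j-2-i}\binom{j-2}{i}p_2(x_1+3i\sigma,x_2).$$
The terms have disjoint supports, and the last one has coefficient $1$. Since $W(s,0)=g(s)$ is nonconstant and positive at zero, this term takes a value at least $c\delta^2$ and has a slope of magnitude at least $c\delta$. ∎

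*Proof of the lower bounds in Theorem 3.* We use the standard argument for disjoint perturbations (Novak, 1988). The interval $X_0$ contains $P\ge c\sigma^{-(n+2)/2}$ disjoint boxes $V_n$. Suppose that a randomized method uses at most $P/4$ simulations, and run it on $f=0$. Some box is visited with probability at most $1/4$.

With the same random choices, the method then gives the same output for $f=0$ and for the corresponding flow $G_n$ with probability at least $3/4$. With probability at least $1/4$, this common output is correct for both. This is impossible when $\varepsilon$ is a sufficiently small multiple of $\delta$, because entry $(n,1)$ of the sensitivity is zero for $f=0$. Hence
$$N_S^*(\varepsilon)\ge c\,\varepsilon^{-(1-\tau)(n+2)/2}.$$

For the reachable set, use $c\sigma^{-(n+1)/2}$ disjoint cylinders $V_{n-1}$, with centers such that $V_n\subseteq X_0$. Since $p$ does not depend on $x_n$, the flow $G_{n-1}$ raises the upper endpoint of that coordinate by at least $c\delta^2$. The same argument gives
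$$N_R^*(\varepsilon)\ge c\,\varepsilon^{-(1-\tau)(n+1)/4}.$$
Since $\tau$ is arbitrary, the proof is complete. ∎

### 6.2 Comparison to Meyer and Arcak (2019)

One might hope to obtain the gain by placing the samples better, or by reducing the dilation of their hull. No dilation that depends only on the Jacobian bounds and a fixed sampling set can achieve this.

**Proposition 10.** *For every set $Y\subset X$ of $N$ samples, with $N$ large, there is $f\in\mathcal F$ such that*
$$\max_{X_0}(S_f^x)_{11}-\max_Y(S_f^x)_{11}\ge cN^{-1/n}.$$

*Proof.* Some point of $X_0$ is at distance at least $cN^{-1/n}$ from $Y$. Translate it to the origin. Take a smooth $g$ supported in $[-1,1]$, with $g(0)=0$ and $g'\le g'(0)=1$. Let $\Theta$ be the flow of $\dot s=c\delta^2g(s/\delta)$ over time $\theta=T/(3n)$.

Apply $\Theta$ successively to $x_1,\ x_1+\lambda x_2,\ \dots,\ x_1+\lambda x_n$, changing only $x_1$ each time. For a small constant $\lambda>0$, each operation is realized by a linear shear, the scalar flow and the inverse shear.

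Entry $(1,1)$ of the sensitivity is a product of $n$ values of $\Theta'$. Each is at most $e^{c\delta\theta}$, with equality at the origin. Each operation moves $x_1$ by $O(\delta^2)$. Thus, if $|x|\ge C\delta$, one argument lies outside $[-\delta,\delta]$ and its factor is $1$. Taking $\delta$ to be a small multiple of $N^{-1/n}$ gives the claim. ∎

Table 1 summarizes the exponents. Its first row is classical. The upper bounds there follow from a grid and Taylor's formula. The lower bounds follow from the argument of Section 6.1, applied to vector fields that are bumps of height $\delta^2$ and radius $\delta$, placed inside $X_0$ or on a facet.

| Bounds on $J^{xx}$ | Method | Sensitivity | Reachable set |
|---|---|---|---|
| all entries in $[-L_2,L_2]$ | best possible | $n$ | $\frac{n-1}2$ |
| Assumption 1 | dilated hull of sampled sensitivities | $n$ | – |
| Assumption 1 | best guaranteed | in $\left[\frac{n+2}2,\frac{n+4}2\right]$ | in $\left[\frac{n+1}4,\frac{n+3}4\right]$ |
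| Assumption 1 | best randomized | $\frac{n+2}2$ | $\frac{n+1}4$ |

*Table 1. Exponent of $1/\varepsilon$ in the worst-case number of simulations, for $n\ge6$.*

For $n=20$, for instance, the exponent for the sensitivity falls from $20$ to at most $12$ with a guarantee, and to exactly $11$ with randomization. The upper bounds also apply to any tighter Jacobian bounds. The lower bounds concern the whole class $\mathcal F$, and a system with further zero entries, such as the unicycle, may need far fewer samples.

## 7. Conclusion

For time-varying systems of dimension $n\ge6$ with global Jacobian bounds, the vanishing of the mixed second derivatives halves the sample exponents of interval reachability analysis, up to an additive constant. We determined the randomized exponents exactly, and showed that dilating the hull of the sampled sensitivities cannot achieve this gain.

Three questions remain open. The exponents of guaranteed methods are determined only to within $1$ for the sensitivity and $1/2$ for the reachable set. Our upper bounds use samples in a thin margin around $X_0$, and we do not know whether this is necessary. Finally, the model selection in Algorithm 1 searches a very large class and the constants depend on $n$, so a practical method attaining these exponents has still to be found.

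## References

Althoff, M., Frehse, G., and Girard, A. (2021). Set propagation techniques for reachability analysis. *Annual Review of Control, Robotics, and Autonomous Systems*, 4.

Angluin, D. (1988). Queries and concept learning. *Machine Learning*, 2, 319–342.

Ben-Or, M. and Cleve, R. (1992). Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21, 54–58.

Berner, J., Grohs, P., and Voigtlaender, F. (2023). Learning ReLU networks to high uniform accuracy is intractable. *ICLR*. arXiv:2205.13531.

Donzé, A. and Maler, O. (2007). Systematic simulation using sensitivity analysis. *Hybrid Systems: Computation and Control*.

Dũng, D., Temlyakov, V., and Ullrich, T. (2018). *Hyperbolic Cross Approximation*. Birkhäuser.

Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 127–151.

Juditsky, A.B., Lepski, O.V., and Tsybakov, A.B. (2009). Nonparametric estimation of composite functions. *Annals of Statistics*, 37, 1360–1404.

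Katznelson, Y. (2004). *An Introduction to Harmonic Analysis*, 3rd edition. Cambridge University Press.

Lew, T., Bonalli, R., Janson, L., and Pavone, M. (2023). Estimating the convex hull of the image of a set with smooth boundary: error bounds and applications. arXiv:2302.13970.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 285–318.

Liu, J., Tabbara, I., Sibai, H., and Mallada, E. (2026). Fundamental limits of sampling-based reachability: geometry and flow distortion. arXiv:2610.40473.

Meyer, P.-J. and Arcak, M. (2019). Interval reachability analysis using second-order sensitivity. arXiv:1911.09775.

Meyer, P.-J., Coogan, S., and Arcak, M. (2018). Sampled-data reachability analysis using sensitivity and mixed-monotonicity. *IEEE Control Systems Letters*, 2(4). arXiv:1803.02214.

Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349, Springer.
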